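# On Removing the Angle Condition in Spatial Spline Regression: Triangle-wise Approximation Needs Degree 4r+1

Claude

*Autonomous unpublished manuscript*

*Abstract:* Variable selection in partially linear spatial models has been justified for $C^r$ splines of degree $d=3r+2$ over triangulations whose angles stay away from zero. We ask whether this angle condition can be removed. The usual triangle-wise approximation bound holds with a constant independent of the triangulation if and only if $d\ge 4r+1$. Sufficiency is classical in substance, and we prove necessity by an explicit example that also applies in $L^2$. For $d=3r+2$ and $r\ge12$, no triangle-wise rate survives, even for a polynomial target. We then give conditions for the oracle property that involve no angles when $d\ge4r+1$ and the roughness penalty is zero, and show that they are insufficient when $3r+2\le d\le4r$. For $d\ge 4r+1$, functions with $d+1$ bounded derivatives and the customary mesh sizes, we also find how fast the triangles may degenerate under a positive penalty.

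*Key words and phrases:* Bivariate splines, Lower bounds, Minimum angle condition, Oracle property, Partially linear models.

## 1. Introduction

Spatial data are often collected over regions with irregular boundaries. Triangulations follow such boundaries well, but they may contain thin triangles. We study the effect of these triangles in the partially linear spatial model
$$Y_i=\mathbf Z_i^\top\boldsymbol\beta+\alpha(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Wang and Wang (2019) fit $\alpha$ by penalized $C^r$ splines of degree $3r+2$ and select covariates with the SCAD penalty of Fan and Li (2001). Their oracle theorem requires a uniformly bounded shape parameter, or equivalently a minimum angle. Conditions of this kind also appear in Lai and Wang (2013), Wang, Wang, Lai and Gao (2020), and Pyeon, Lim and Jeong (2026).

This raises three questions: (i) whether the spline space needs the angle condition to approximate well, (ii) whether the oracle property needs it, and (iii) how the roughness penalty affects the answer.

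The degree $3r+2$ comes from approximation theory. It gives full approximation order with constants depending on the smallest angle (de Boor and Höllig, 1988; Lai and Schumaker, 1998). Lower degrees can lose order even on regular meshes (de Boor and Jia, 1993). At degree $4r+1$, the elements of Ženíšek (1970) and Bramble and Zlámal (1970) approximate function values without an angle condition. See also Davydov and Petrushev (2003) for stable bases on meshes with sharp angles. The known lower bounds for thin triangles concern derivatives, either of local interpolants (Baidakova, 2011) or of linear finite elements (Babuška and Aziz, 1976; Kučera, 2016). To our knowledge, angle-free approximation of function values was unsettled for $3r+2\le d\le4r$.

For (i), we show that the angle-free triangle-wise bound fails throughout this range, for every method of approximation. Among the spaces of degree $3r+2$, only the $C^1$ quintics have it. The reason is that a flat group of triangles forces $2r$ tangential derivatives of its neighbors to agree, although the spline is only $C^r$. Doing this at both ends of an edge places $4r+2$ conditions on one polynomial.

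For (ii), the same example produces a bias larger than $n^{-1/2}$ that no choice of tuning parameters removes. For (iii), we obtain a necessary and sufficient condition in the setting of Theorem 5. Our approximation bounds measure the error on each triangle against that triangle's own diameter. The weaker bound in terms of the largest diameter is not decided here.

Section 2 defines the spaces and estimators, and Section 3 states the results. Section 4 constructs the examples, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Methodology

Let $\Omega$ be a closed polygon with Lipschitz boundary, with points written $(x,y)$. Let $\triangle$ be a triangulation of $\Omega$ with $K$ triangles, so that two triangles meet, if at all, in a common vertex or edge.

A triangle $\tau$ has diameter $|\tau|$, area $A_\tau$, inradius $\rho_\tau$ and shape parameter $\nu_\tau=|\tau|/\rho_\tau$. Put $|\triangle|=\max|\tau|$ and $\nu(\triangle)=\max\nu_\tau$. We write $[a,b]$ for a segment and $[a,b,c]$ for a triangle.

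### 2.1. Spline approximation

Let $\mathbb S_d^r(\triangle)$ be the space of $C^r$ functions that are polynomials of degree at most $d$ on each triangle. Throughout,
$$r\ge1,\qquad 2r\le\ell\le d.$$
Given $f\in W^{\ell+1,\infty}(\Omega)$, we seek $s\in\mathbb S_d^r(\triangle)$ satisfying the *triangle-wise bound*
$$\|f-s\|_{\infty,\tau}\le C_f|\tau|^{\ell+1}\qquad\text{for every }\tau\in\triangle. \tag{2.1}$$
For $d\ge3r+2$, the local quasi-interpolants of Lai and Schumaker (1998, 2007) give (2.1), with $C_f$ depending only on $f$, $d$, $\Omega$ and an upper bound for $\nu(\triangle)$.

Define the roughness $\mathcal E(s)=\int_\Omega(s_{xx}^2+2s_{xy}^2+s_{yy}^2)$, and put
$$b(\triangle)=\sum_\tau A_\tau|\tau|^{2\ell+2},\qquad \kappa(\triangle)=1+\sum_\tau A_\tau\nu_\tau^4|\tau|^{2\ell-2}.$$
The bound (2.1) implies
$$\|f-s\|_{L^2(\Omega)}^2\le C_f^2\,b(\triangle),\qquad \mathcal E(s)\le C\kappa(\triangle). \tag{2.2}$$
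For the second inequality, let $T$ be a degree-$\ell$ Taylor polynomial of $f$ on $\tau$. Its second derivatives are bounded, and those of $s-T$ are $O(\rho_\tau^{-2}|\tau|^{\ell+1})$ by Markov's inequality.

### 2.2. Doubly penalized estimators

For $\lambda_1\ge0$, define the symmetric matrix $\mathbf M=\mathbf I-\mathbf H$ by
$$\mathbf v^\top\mathbf M\mathbf v=\min_{s\in\mathbb S_d^r(\triangle)}\Big[\sum_{i=1}^n\{v_i-s(\mathbf X_i)\}^2+\lambda_1\mathcal E(s)\Big]. \tag{2.3}$$
The hat matrix satisfies $0\le\mathbf H\le\mathbf I$. Its range consists of vectors of spline values, so its rank is $O(K)$.

The estimator $\widehat{\boldsymbol\beta}$ is a local minimizer of
$$R(\boldsymbol\beta)=\tfrac12(\mathbf Y-\mathbf Z\boldsymbol\beta)^\top\mathbf M(\mathbf Y-\mathbf Z\boldsymbol\beta)+n\sum_jp_{\lambda_2}(|\beta_j|).$$
The SCAD penalty $p_{\lambda_2}(t)$ is nondecreasing, and differentiable for $t>0$. It equals $\lambda_2t$ on $[0,\lambda_2]$ and is constant for $t\ge3.7\lambda_2$.

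## 3. Asymptotic Results

### 3.1. Assumptions

The statistical results use the following conditions. Triangulations are nonrandom and may depend on $n$.

**Assumption 1.** The observations are i.i.d., and $\mathbf X_i$ has a bounded density on $\Omega$.

**Assumption 2.** The vector $\mathbf Z_i$ is bounded and of fixed dimension, and $\boldsymbol\Sigma=E\{\operatorname{Var}(\mathbf Z_i\mid\mathbf X_i)\}$ is positive definite.

**Assumption 3.** The error $\epsilon_i$ is independent of $(\mathbf X_i,\mathbf Z_i)$, with mean zero and finite variance $\sigma^2$.

**Assumption 4.** The functions $\alpha$ and $h_j=E(Z_{ij}\mid\mathbf X_i=\cdot)$ belong to $W^{\ell+1,\infty}(\Omega)$.

Split the true coefficient into its nonzero part $\boldsymbol\beta_{10}$ and its zero part. The *oracle property* means that, with probability tending to one, $R$ has a local minimizer $(\widehat{\boldsymbol\beta}_1,\mathbf 0)$, and
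$$\sqrt n(\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10})\Rightarrow \mathcal N(\mathbf 0,\sigma^2\boldsymbol\Sigma_{11}^{-1}).$$

The statistical lower bounds use one *test model*:
$$f_0(x,y)=x^{d+1},\qquad Z=f_0(\mathbf X)+U,\qquad Y=\beta_0Z+f_0(\mathbf X)+\epsilon. \tag{3.1}$$
Here $\mathbf X$ is uniform on $[0,1]^2$, $U$ is uniform on $\{-1,1\}$, $\epsilon$ is standard normal, and the three are independent. This model satisfies Assumptions 1–4.

### 3.2. Approximation without an angle condition

Our first result identifies the degree at which the constant in (2.1) can be freed from the triangulation.

**Theorem 1.**

*(i) If $d\ge4r+1$, then (2.1) can be attained on every triangulation, with $C_f=C(d)|f|_{\ell+1,\infty}$.*

*(ii) Let $d\le4r$ and $k=\lceil d/2\rceil$. For all integers $N\ge8$ and $L\ge1$, there is a triangulation $\triangle_{N,L}$ of $[0,1]^2$ with*
$$K\asymp(LN)^2,\qquad|\triangle_{N,L}|\le2/L,\qquad b(\triangle_{N,L})\le C(LN)^{-2\ell-2},$$
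*for which*
$$\inf_{s\in\mathbb S_d^r(\triangle_{N,L})}\|f_0-s\|_{L^2}^2\ge c\,L^{-2d-2}N^{-2k-1}. \tag{3.2}$$
*The constants depend only on $d$. Since $k\le\ell$, neither (2.1) nor the first bound in (2.2) holds for $f_0$ with a constant independent of the triangulation.*

For example, take $r=2$, $d=8$, $\ell=5$ and $L=1$. The best $L^2$ error of $\mathbb S_8^2$ is at least $cN^{-4.5}$. For the same function and the same triangulations, $\mathbb S_5^1$ achieves $O(N^{-6})$.

When $r$ is larger, the loss is complete.

**Theorem 2.** *Let $3r+2\le d\le19r/6$, which includes $d=3r+2$ for every $r\ge12$. There is a polynomial $f$ with the following property. For every bounded function $\omega\ge0$ with $\omega(t)\to0$ as $t\downarrow0$, some triangulation of $[0,1]^2$ admits no $s\in\mathbb S_d^r(\triangle)$ satisfying*
$$\|f-s\|_{\infty,\tau}\le\omega(|\tau|)\qquad\text{for every }\tau\in\triangle. \tag{3.3}$$

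### 3.3. Sampling properties of the penalized estimators

The next theorem combines (2.2) with standard arguments for series estimators (Donald and Newey, 1994) and for SCAD. It is the benchmark for the two lower bounds that follow.

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose either that $d\ge4r+1$, or that $d\ge3r+2$ and $\nu(\triangle)=O(1)$. The oracle property holds if the tuning parameters are nonrandom and*
$$K=o(n),\quad b(\triangle)=o(n^{-1/2}),\quad\lambda_1\kappa(\triangle)=o(n^{1/2}),\quad\lambda_2\to0,\quad\sqrt n\lambda_2\to\infty. \tag{3.4}$$

For $\lambda_1=0$, condition (3.4) involves no angles. Below degree $4r+1$, it is no longer enough on its own.

**Theorem 4.** *Let $d\le4r$ and $k=\lceil d/2\rceil$. Put*
$$\delta_n=n^{-(2k+1)/(4\ell+3)}(\log n)^{-2d-2},$$
*so that $\sqrt n\delta_n\to\infty$. There are triangulations with $K=o(n^{1/2})$, $|\triangle|\to0$ and $b(\triangle)=o(n^{-1/2})$ for which the following statements hold in model (3.1). They hold with probability tending to one, simultaneously for all $\lambda_1\ge0$.*

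*(i) If $\beta_0=-1$, then for every $\lambda_2\ge0$, every local minimizer satisfies $\widehat\beta-\beta_0\ge c\delta_n$.*

*(ii) If $\beta_0=0$, then for every $\lambda_2\le c\delta_n$, every local minimizer selects the irrelevant covariate.*

Because the conclusions are simultaneous in the tuning parameters, they also cover data-driven choices.

Finally, let $\ell=d\ge4r+1$, $|\triangle|\asymp K^{-1/2}$ and $\nu(\triangle)=O(\nu_n)$. Since $A_\tau\le\frac32|\tau|^2/\nu_\tau$, we have $\kappa(\triangle)=O(1+\nu_n^3K^{1-d})$. The resulting restriction on $\lambda_1$ is exact.

**Theorem 5.** *Let $\ell=d\ge4r+1$ and $1/(d+1)\le\gamma\le1/3$. Let $\nu_n\ge2$, $\lambda_1$ and $\lambda_2$ be nonrandom, with $\lambda_2\to0$ and $\sqrt n\lambda_2\to\infty$. Consider all models on $[0,1]^2$ satisfying Assumptions 1–4, and all sequences of triangulations with*
$$K\asymp n^\gamma,\qquad|\triangle|\asymp K^{-1/2},\qquad\nu(\triangle)=O(\nu_n).$$
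*The oracle property holds for all of them if and only if*
$$\lambda_1(1+\nu_n^3K^{1-d})=o(n^{1/2}). \tag{3.5}$$

For $C^1$ quintics with $\ell=5$, this reads $\lambda_1(1+\nu_n^3K^{-4})=o(n^{1/2})$. Over the same range of $K$, Wang and Wang (2019) require $\nu_n=O(1)$ and $\lambda_1K=o(n^{1/2})$. The term $1$ in (3.5) reflects the familiar smoothing bias (Rice, 1986). The other term is the cost of thin triangles.

## 4. Examples

### 4.1. Example 1: a grid with inserted slivers

This example proves Theorems 1(ii) and 4. Start from the $N\times N$ grid on the unit square, with each cell halved by a diagonal, and put $\theta=N^{-2\ell-3}$. Carry out the following steps at each interior horizontal grid line, translated to $y=0$.

1. Label $v'=(1/N,0)$, $v=(2/N,0)$, $w=(1-2/N,0)$ and $w'=(1-1/N,0)$.
2. Cut the mesh along $[v',w']$. In the row above, raise the copies of the vertices strictly between $v'$ and $w'$ by $\theta$. In the row below, lower the copies of those strictly between $v$ and $w$ by $\theta$.
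3. With $z=(1/2,\theta^2)$ and $z'=(1/2,-\theta/2)$, insert into the gap the triangles
$$[v',v,z],\qquad[v,w,z],\qquad[w,w',z],\qquad\tau_0=[v,w,z'].$$
4. Triangulate the two remaining simple polygons without new vertices.

The grid triangles remain uniformly shape regular. Each gap has area at most $2\theta$ and contains $O(N)$ triangles.

Let $\tau_-$ and $\tau_+$ be the grid triangles below $[v',v]$ and $[w,w']$. We call $\tau_-,\tau_0,\tau_+$ the *witness triangles*. The boundary grid is unchanged, so $L^2$ scaled copies of this mesh fit together to triangulate the unit square. This defines $\triangle_{N,L}$.

### 4.2. Example 2: a flattened star polygon

This example proves Theorem 2. For integers $i$ and $t>0$, put
$$a_i=(i,ti^2),\qquad c_i=\big(i+\tfrac12,\ t(i^2+i-\tfrac12)\big).$$
The point $c_i$ lies below $[a_i,a_{i+1}]$, at the intersection of the lines $a_{i-1}a_i$ and $a_{i+1}a_{i+2}$.

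Let $z=(1/2,\theta)$, where $0<\theta<1$. For $0\le i<N$, take the four triangles
$$F_i=[a_i,c_i,a_{i+1}],\qquad T_i=[a_i,a_{i+1},z],$$
$$V_i=[a_i,c_i,(i+\tfrac14,-1)],\qquad W_i=[c_i,a_{i+1},(i+\tfrac34,-1)].$$
For fixed $N$ and $\theta$ and sufficiently small $t$, these triangles meet only in common vertices or edges. They leave an uncovered sector below each $a_i$ and $c_i$.

### 4.3. Example 3: staggered rows

This example proves necessity in Theorem 5. It uses the bands of flat triangles studied by Babuška and Aziz (1976) and Kučera (2016).

Let $N\ge2$, $\nu\ge2$ and $\eta=1/(N\nu)$. Call the strips $[0,1]\times[j/N-\eta,j/N]$, $1\le j<N$, the *seams*. Call the remaining strips the *rows*.

Cut consecutive rows alternately at the multiples of $1/N$ and at the odd multiples of $1/(2N)$, and halve each rectangle. Triangulate each seam by the zigzag between its upper and lower vertices. Then $K\asymp N^2$, $|\triangle|\asymp1/N$ and $\nu(\triangle)\asymp\nu$.

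## 5. Concluding Remarks

For the $C^1$ quintics that Wang and Wang (2019) use in their application, triangle shape enters the oracle conditions only through the roughness penalty. Their smoother spaces behave differently. For each $r\ge2$, slivers of negligible total area can spoil approximation and selection even without a penalty.

The examples are worst cases with very large shape parameters, and they do not contradict results proved under an angle condition. Theorem 4 is measured against (3.4), and its meshes have fewer triangles than Wang and Wang assume.

Two questions remain open. We have not decided whether the global bound $C_f|\triangle|^{\ell+1}$ is angle-free for $3r+2\le d\le4r$. We also do not claim that the ratio $19/6$ in Theorem 2 is optimal.

## Appendices

### A. Some Preliminary Results

We use Markov's inequality and equivalence of norms on polynomials of bounded degree without further comment. The first lemma is the mixed-derivative argument familiar from the study of supersmoothness; see Sorokina (2010) for that phenomenon.

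**Lemma A.1.** *Suppose one passes from a polynomial piece $P$ to a piece $Q$ around a vertex $v$, with $C^r$ joins across all intervening edges. Suppose each of these edges is parallel to one of the vectors $u_1,\dots,u_q$. If $j=j_1+\dots+j_q$ and $j-j_i\le r$ for every $i$, then*
$$D_{u_1}^{j_1}\cdots D_{u_q}^{j_q}(P-Q)(v)=0.$$
*Such nonnegative exponents exist for $q=2$ and $j\le2r$, and for $q=3$ and $j\le3r/2$.*

*Proof.* The jump across an edge parallel to $u_i$ is divisible by $\Lambda^{r+1}$, where $\Lambda=0$ is the line of that edge. Applying $D_{u_i}^{j_i}$ preserves this factor. At most $r$ derivatives remain, so the result vanishes at $v$. Now sum the jumps. The exponents exist whenever $q(j-r)\le j$. ∎

**Lemma A.2.** *Let the $\mathbf X_i$ be uniform on $[0,1]^2$, and let $\mathcal W\subset\triangle$ satisfy $\sum_{\tau\in\mathcal W}(nA_\tau)^{-1}\to0$. With probability tending to one,*
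$$n^{-1}\sum_{\mathbf X_i\in\tau}P(\mathbf X_i)^2\ge\tfrac12\int_\tau P^2$$
*for all $\tau\in\mathcal W$ and all polynomials $P$ of degree at most $d+1$.*

*Proof.* By affine scaling, an orthonormal polynomial basis on $\tau$ is bounded by $CA_\tau^{-1/2}$. Its empirical Gram matrix has mean $\mathbf I$ and entrywise variance at most $C/(nA_\tau)$. Apply Chebyshev's inequality and a union bound. ∎

Below, a bold function symbol denotes its vector of values at the design points.

**Lemma A.3.** *In model (3.1), let $S=n^{-1}\mathbf Z^\top\mathbf M(\mathbf f_0+\boldsymbol\epsilon)$. Uniformly in $\lambda_1\ge0$,*
$$nS\ge\tfrac12\mathbf f_0^\top\mathbf M\mathbf f_0+\mathbf U^\top\boldsymbol\epsilon-O_P(K).$$
*If $\beta_0=-1$ and $S>0$, every local minimizer satisfies $\widehat\beta-\beta_0\ge\min(1,S/4)$. If $\beta_0=0$ and $S>\lambda_2$, zero is not a local minimizer.*

*Proof.* Let $\boldsymbol\Pi$ project onto the span of $\mathbf f_0$ and the vectors of spline values. It depends only on the design and has rank $O(K)$. Hence $\|\boldsymbol\Pi\mathbf U\|^2+\|\boldsymbol\Pi\boldsymbol\epsilon\|^2=O_P(K)$. Now
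$$nS=\mathbf f_0^\top\mathbf M\mathbf f_0+(\mathbf U+\boldsymbol\epsilon)^\top\mathbf M\mathbf f_0+\mathbf U^\top\boldsymbol\epsilon-\mathbf U^\top\mathbf H\boldsymbol\epsilon.$$
Since $\mathbf M\mathbf f_0$ lies in the range of $\boldsymbol\Pi$ and $\mathbf M^2\le\mathbf M$, the second term has absolute value at most
$$\tfrac12\mathbf f_0^\top\mathbf M\mathbf f_0+\tfrac12\|\boldsymbol\Pi(\mathbf U+\boldsymbol\epsilon)\|^2.$$
The last term has absolute value at most $\|\boldsymbol\Pi\mathbf U\|\|\boldsymbol\Pi\boldsymbol\epsilon\|$. This proves the inequality.

Put $G=n^{-1}\mathbf Z^\top\mathbf M\mathbf Z\in[0,4]$, and let $\beta_0=-1$. A nonnegative $\widehat\beta$ has error at least one. A negative local minimizer satisfies
$$G(\widehat\beta-\beta_0)=S+p_{\lambda_2}'(|\widehat\beta|)\ge S.$$
If instead $\beta_0=0$, the right derivative of $R/n$ at zero is $\lambda_2-S$. ∎

### B. Proof of Theorem 1

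**Part (i).** We use the classical element of Ženíšek type. For each edge $e$, take orthonormal coordinates in which $e$ lies on $y=0$. For $0\le j\le r$, let $g_{e,j}$ be the polynomial of degree at most $d-j$ that matches:

- $\partial_y^jf(\cdot,0)$ through derivative order $2r-j$ at both endpoints;
- the values of $\partial_y^jf(\cdot,0)$ at $d-4r-1+j$ equally spaced interior points.

These are $d-j+1$ Hermite conditions. Set $P_e=\sum_{j\le r}g_{e,j}(x)y^j/j!$.

On a triangle $\tau$, let $T$ be a degree-$\ell$ Taylor polynomial of $f$. Take the Bernstein coefficients of $s|_\tau$ within distance $r$ of an edge $e$ from $P_e$, and all other coefficients from $T$.

Suppose a coefficient is assigned by two edges, with common vertex $v$ and edge vectors $u,u'$. It is a fixed combination of the derivatives $D_u^iD_{u'}^j$ at $v$ with $i,j\le r$. For both edge polynomials these derivatives equal those of $f$, so the assignments agree. Each piece agrees with $P_e$ through order $r$ along $e$, so $s\in\mathbb S_d^r(\triangle)$.

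To estimate the error on $\tau$, normalize $|f|_{\ell+1,\infty}\le1$ and subtract $T$, which the construction reproduces. The derivatives of $f$ of order $j$ are then $O(|\tau|^{\ell+1-j})$ on $\tau$. Univariate interpolation gives
$$\big\|(g_{e,j}-\partial_y^jf)^{(i)}\big\|_{\infty,e}\le C|e|^{\ell+1-i-j},\qquad i+j\le r.$$
Thus $D_u^jP_e=O(|\tau|^{\ell+1})$ on $e$ for $j\le r$, where $u$ is another edge vector of $\tau$. These traces determine the coefficients within distance $r$ of $e$, through a linear map that does not depend on $\tau$. All Bernstein coefficients are therefore $O(|\tau|^{\ell+1})$, which proves (2.1).

**Part (ii).** First take $L=1$ in Example 1. The bounds on $K$ and $|\triangle|$ are immediate, and
$$b(\triangle)\le C(N^{-2\ell-2}+N\theta)\le CN^{-2\ell-2}.$$

Fix a spline $s$ and one gap. Let $g_-,g_0,g_+$ be the polynomials that equal $f_0-s$ on the witness triangles. Put
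$$\delta=\max_\pm\|g_\pm\|_{\infty,\tau_\pm},\qquad B=\|g_0\|_{\infty,\tau_0}.$$
Pass around $v$ along
$$\tau_-\ \to\ [v',v,z]\ \to\ [v,w,z]\ \to\ \tau_0.$$
The edges crossed are horizontal, except $[v,z]$, whose slope $\mu$ satisfies $|\mu|\le4\theta^2$. For $j\le k\le2r$, write $j=j_1+j_2$ with $j_1,j_2\le r$. Lemma A.1 gives
$$\partial_x^{j_1}(\partial_x+\mu\partial_y)^{j_2}g_0(v)=\partial_x^{j_1}(\partial_x+\mu\partial_y)^{j_2}g_-(v).$$

The right side is $O(\delta N^j)$. On $\tau_0$, rescaling $y$ by $\theta$ gives $|\partial_x^i\partial_y^{i'}g_0|\le CB\theta^{-i'}$. Expanding the left side therefore yields
$$|\partial_x^jg_0(v)|\le C(\delta N^k+B\theta),\qquad0\le j\le k.$$
The same argument applies at $w$.

The polynomial $g_0(x,0)$ is monic of degree $d+1$. Since $2(k+1)\ge d+2$ and $1/2\le|v-w|\le1$, these derivatives at $v$ and $w$ bound its leading coefficient. Hence
$$1\le C(\delta N^k+B\theta).$$
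So either $\delta\ge cN^{-k}$ or $B\ge c/\theta$. In both cases,
$$\int_{\tau_-\cup\tau_0\cup\tau_+}(f_0-s)^2\ge c(N^{-2}\delta^2+\theta B^2)\ge cN^{-2k-2}.$$
Summing over the $N-1$ gaps proves (3.2) for $L=1$.

For general $L$, write $x=x_0+\xi/L$ on a tile. Then $f_0=L^{-d-1}\xi^{d+1}$ modulo polynomials of degree $d$, which belong to the spline space. Scaling and summing over the tiles gives all the stated bounds. Note that (3.2) holds with the integral restricted to the witness triangles. ∎

### C. Proof of Theorem 2

Suppose that, for a polynomial $f$ and some $\omega$, (3.3) can be attained on every triangulation. All the resulting splines are bounded by $B=\|f\|_\infty+\sup\omega$. We show that $f$ must then satisfy a fixed nontrivial linear constraint.

Call a finite family of triangles in the interior of the square a *configuration* if its members meet only in common vertices or edges. Every configuration extends to a triangulation of the square: add the corners and a maximal set of noncrossing edges. A vertex is *exposed* if the configuration leaves an open sector uncovered there.

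An assignment of polynomials of degree at most $d$ to the triangles is *admissible* if each is bounded by $B$ on its triangle, and any two agree through order $r$ at common points. For a fixed configuration, the admissible assignments form a compact set. All limits below are taken along subsequences.

**Step 1: every configuration has an admissible assignment equal to $f$ at its exposed vertices.** At each exposed vertex, attach a small triangle inside an uncovered sector. Extend to a triangulation and apply (3.3). Now let the attached triangles shrink, and pass to the limit on the original configuration.

**Step 2: the assignment can also match all derivatives of $f$ through order $r-1$ there.** At each exposed vertex, choose $r$ pairwise nonparallel directions inside an uncovered sector. We make the following attachment in all these directions simultaneously.

Take coordinates with the vertex at the origin and the chosen direction along the positive $x$-axis. Fix a small $R_0>0$. Let $v_i=(i\varepsilon,0)$ for $0\le i\le r$, and let $\zeta=(R_0,t)$. For $1\le i\le r$, attach
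$$[v_{i-1},v_i,\zeta]\qquad\text{and}\qquad\sigma_i=\big[v_{i-1},v_i,((i-\tfrac12)\varepsilon,-\varepsilon^2)\big].$$
For small $\varepsilon$ and $t$, the attachments lie in separate narrow cones. The result is a configuration in which every $v_i$ is exposed. Apply Step 1 to it.

For $0\le x\le r\varepsilon\le R_0/2$, the segment from $(x,0)$ to $\zeta$ lies in one triangle. Markov's inequality on this segment gives
$$|(\partial_x+\mu\partial_y)^rs(x,0)|\le CBR_0^{-r},$$
where $\mu=t/(R_0-x)$ is held fixed during differentiation. By admissibility, this derivative can be computed from the piece on the adjacent $\sigma_i$.

Let $t\to0$. The pieces on the $\sigma_i$ and on the original triangles converge. The limiting trace $\phi$ on $[0,r\varepsilon]$ is $C^r$, satisfies $|\phi^{(r)}|\le CBR_0^{-r}$, and agrees with $f$ at $v_0,\dots,v_r$. Rolle's theorem gives
$$\phi^{(j)}(0)-\partial_x^jf(0,0)=O(\varepsilon^{r-j}),\qquad j<r.$$
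Now let $\varepsilon\to0$. Directional derivatives of order $j<r$ in $r$ nonparallel directions determine all derivatives of that order. This proves Step 2.

**Step 3: flatten Example 2.** Put $m=\lfloor3r/2\rfloor$ and $N=m+2$. Choose scaled and translated coordinates in which the square contains the configuration of Example 2 in its interior, and apply Step 2.

Lemma A.1 applies with two directions to each of these passages through $F_i$:

- from $V_i$ to $T_i$ at $a_i$;
- from $V_i$ to $W_i$ at $c_i$;
- from $W_i$ to $T_i$ at $a_{i+1}$.

For $0<i<N$, it also applies at $a_i$ to the passage
$$W_{i-1}\to F_{i-1}\to T_{i-1}\to T_i\to F_i\to V_i. \tag{C.1}$$
The five edges crossed lie on only three lines, namely $a_{i-1}a_i$, $a_ia_{i+1}$ and $a_iz$.

First let $t\to0$ with $\theta$ fixed. The triangles $T_i,V_i,W_i$ remain nondegenerate, so their pieces converge. All directions in these identities become horizontal, except those of the lines $a_iz$.

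Next let $\theta\to0$, which makes those directions horizontal too. The pieces on $V_i$ and $W_i$ converge, and they are the only pieces in the identity from (C.1). The trace on $y=0$ of the piece on $T_i$ is bounded by $B$ on $[i,i+1]$, so it also converges.

Write $u_i,v_i,w_i$ for the limiting traces from $T_i,V_i,W_i$. They have degree at most $d$ and satisfy
$$(x-i)^{2r+1}\mid u_i-v_i,\quad(x-i-\tfrac12)^{2r+1}\mid v_i-w_i,\quad(x-i-1)^{2r+1}\mid w_i-u_i, \tag{C.2}$$
$$(x-i)^{m+1}\mid w_{i-1}-v_i\qquad(0<i<N). \tag{C.3}$$
Moreover, $v_i$ matches $f(\cdot,0)$ through order $r-1$ at both $i$ and $i+\frac12$. This prescribes $2rN$ numbers.

**Step 4: count dimensions.** The three differences in (C.2) lie in spaces of dimension $d-2r$ and sum to zero.

These three spaces together span all polynomials of degree at most $d$. Indeed, suppose a linear functional $\Psi$, acting in $x$, annihilates them. Then $\xi\mapsto\Psi((x-\xi)^d)$ has three zeros of multiplicity at least $d-2r$. Since $3(d-2r)>d$, this polynomial vanishes, and so $\Psi=0$.

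Each triple of differences therefore ranges over a space of dimension
$$3(d-2r)-(d+1)=2d-6r-1.$$
A solution of (C.2)–(C.3) is determined by $v_0$, the $N$ triples, and the $N-1$ differences in (C.3). The solution space thus has dimension at most
$$d+1+N(2d-6r-1)+(N-1)(d-m)=N(3d-6r-1-m)+m+1.$$
The hypothesis gives $3d\le\lfloor19r/2\rfloor=8r+m$. The dimension is therefore at most $N(2r-1)+m+1=2rN-1$.

The linear system (C.2)–(C.3) depends on neither $f$ nor $\omega$. Hence some choice of the $2rN$ prescribed numbers is attained by no solution. Hermite interpolation gives a polynomial $f$ with those derivatives, and for this $f$ our supposition fails for every $\omega$. ∎

### D. Proof of Theorem 3

Write $\mathbf Z_j=\mathbf h_j+\mathbf U_j$. For $g\in\{\alpha,h_j\}$, equations (2.2) and (2.3) give
$$E(\mathbf g^\top\mathbf M\mathbf g)\le C\{nb(\triangle)+\lambda_1\kappa(\triangle)\}=o(n^{1/2}).$$
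By Cauchy–Schwarz, the $\mathbf M$-inner product of any two of these functions is $o_P(n^{1/2})$.

Given the design, $\mathbf U_j^\top\mathbf M\mathbf g$ and $\boldsymbol\epsilon^\top\mathbf M\mathbf g$ have mean zero and variance at most $C\mathbf g^\top\mathbf M\mathbf g$. They too are $o_P(n^{1/2})$. Since $\operatorname{tr}\mathbf H^2\le\operatorname{tr}\mathbf H=O(K)$,
$$E(\mathbf U_j^\top\mathbf H\mathbf U_j)+E\{(\mathbf U_j^\top\mathbf H\boldsymbol\epsilon)^2\}=O(K)=o(n).$$
Consequently $\mathbf G=n^{-1}\mathbf Z^\top\mathbf M\mathbf Z\to\boldsymbol\Sigma$ in probability, and
$$\mathbf S=n^{-1/2}\mathbf Z^\top\mathbf M(\boldsymbol\alpha+\boldsymbol\epsilon)=n^{-1/2}\mathbf U^\top\boldsymbol\epsilon+o_P(1)\Rightarrow \mathcal N(\mathbf 0,\sigma^2\boldsymbol\Sigma).$$

Set $\widehat{\boldsymbol\beta}_1=\boldsymbol\beta_{10}+n^{-1/2}\mathbf G_{11}^{-1}\mathbf S_1$ and $\widehat{\boldsymbol\beta}_2=\mathbf 0$. This has the required limit law.

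With probability tending to one, the penalty is locally constant in the active coordinates. The gradient of the convex quadratic part of $R$ vanishes in those coordinates. In the others it is $O_P(\sqrt n)=o_P(n\lambda_2)$, so the penalty dominates it. The point is therefore a local minimizer. ∎

### E. Proof of Theorem 4

Use $\triangle_{N,L}$ with $N=\lceil n^{1/(4\ell+3)}\rceil$ and $L=\lceil\log n\rceil$. Theorem 1(ii) gives the claims about $K$, $|\triangle|$ and $b(\triangle)$.

There are $O(L^2N)$ witness triangles, each of area at least $cL^{-2}N^{-2\ell-3}$. Since $L^4N^{2\ell+4}/n\to0$, Lemma A.2 applies to them. The bound (3.2), restricted to these triangles, then shows that with probability tending to one,
$$\mathbf f_0^\top\mathbf M\mathbf f_0\ge\min_s\sum_i(f_0-s)^2(\mathbf X_i)\ge cn\delta_n\qquad\text{for all }\lambda_1\ge0.$$
Lemma A.3 gives $S\ge c\delta_n-O_P(n^{-1/2})$ uniformly in $\lambda_1$. Both conclusions follow from that lemma after decreasing $c$. ∎

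### F. Proof of Theorem 5

Sufficiency follows from Theorem 3, because $b(\triangle)=O(K^{-d-1})=O(n^{-1})$.

For necessity, use Example 3 with $N\asymp n^{\gamma/2}$ and $\nu=\nu_n$. Fix a spline $s$ and a seam $[0,1]\times[y_0,y_0+\eta]$. Let $E_0$ be the part of $\mathcal E(s)$ in this seam, and put
$$u(x)=s(x,y_0+\eta),\qquad v(x)=s(x,y_0)+\eta s_y(x,y_0).$$
Taylor's formula gives $\|u-v\|_{L^2}^2\le\eta^3E_0$.

Each breakpoint $\xi$ of $u$ is the center of an interval $I_\xi$ of length $1/N$ on which $v$ is a single polynomial. The jumps of $u,u',\dots,u^{(d)}$ at $\xi$ are therefore at most $CN^{d+1/2}\|u-v\|_{L^2(I_\xi)}$. Expand $u$ in truncated powers and apply Cauchy–Schwarz. This shows that $u$ lies uniformly within $CN^{d+1}(\eta^3E_0)^{1/2}$ of one polynomial of degree at most $d$.

Since $x^{d+1}$ has positive distance from those polynomials,
$$\int_0^1(x^{d+1}-u)^2+N^{2d+2}\eta^3E_0\ge c.$$
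The triangles in the row above the seam are shape regular. The first term is thus at most $CN$ times the integral of $(f_0-s)^2$ over that row. Let $J(s)$ be the integral of $(f_0-s)^2$ over all rows. Averaging over the seams gives
$$J(s)+N^{2d-2}\nu^{-3}\mathcal E(s)\ge c.$$

On each horizontal line, $s$ lies within $(\int s_{xx}^2)^{1/2}$ of an affine function. The rows have total height at least $1/2$, so also $J(s)+\mathcal E(s)\ge c$.

Lemma A.2 applies to the triangles in the rows, because $N^4/n\to0$. Combining the two inequalities with (2.3), we obtain, with probability tending to one,
$$\mathbf f_0^\top\mathbf M\mathbf f_0\ge c\min\{n,\ \lambda_1(1+\nu_n^3K^{1-d})\}.$$
If (3.5) fails, the right side is at least $c'\sqrt n$ along a subsequence.

Take $\beta_0=-1$ in model (3.1). The variable $n^{-1/2}\mathbf U^\top\boldsymbol\epsilon$ is standard normal, and $K=o(\sqrt n)$. By Lemma A.3, the probability that every local minimizer exceeds $\beta_0$ has lower limit greater than $1/2$ along this subsequence. This excludes the oracle limit $\mathcal N(0,1)$. ∎
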